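\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local Minimality and Exact Rates for\\ Online Convolutional Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online convolutional dictionary learning by surrogate minimization is known to approach the set of stationary points, a set that also contains saddle points. We prove that, for Lebesgue-almost every training set above an explicit size and from every initial dictionary, the method converges almost surely to a strict local minimizer. The run only needs one limit point at which the active atoms are well conditioned and every filter is in use. The surrogates need not be strongly convex, no noise is added, and no generative model is assumed. The key is an identity for the $\ell_1$ loss which forces the sampling noise to reach every direction of negative curvature. We also determine the asymptotic error, which passes through three regimes as the forgetting exponent grows, and treat distributions with a density. An example shows that the exceptional training sets cannot be included.
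\end{abstract}

\noindent\textbf{Key words.} convolutional dictionary learning, online dictionary learning, saddle points, forgetting factor, stochastic approximation

\section{Introduction}

\subsection{Online dictionary learning}

\emph{Dictionary learning} seeks a family of atoms in which typical signals have sparse representations. The online method of Mairal, Bach, Ponce and Sapiro \cite{mbps} codes one signal at a time. It adds the resulting quadratic loss to a running \emph{surrogate function}, and minimizes the surrogate to obtain the next dictionary. The objective is nonconvex, and the classical guarantee is that the dictionaries approach its stationary set.

\subsection{Convolutional form}

In \emph{Convolutional Dictionary Learning (CDL)} the atoms are all the shifts of a few short filters. Liu, Garcia-Cardona, Wohlberg and Yin \cite{lgwy} developed the surrogate method for CDL, with a forgetting exponent $p$ and an inexact dictionary update. Their main theorem assumes bounded signals, unique and uniformly well conditioned sparse codes, and uniformly strongly convex surrogates. It states that, almost surely, the surrogate and objective values converge to a common limit and the distance to the stationary set tends to zero. It does not say whether the learned dictionary minimizes the objective even locally, or how fast it is approached.

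\subsection{Contribution of this article}

We answer both questions for the same algorithm.
\begin{enumerate}
\item For almost every sufficiently large training set, the dictionaries converge to a \emph{strict local minimizer} at a polynomial rate (Theorem \ref{thm:main}). Conditioning of the codes is needed at one limit point only. Strong convexity is replaced by the condition that no filter falls out of use.
\item The error is of order $t^{-(p+1)\rho}$, $\sqrt{\log t/t}$ or $t^{-1/2}$, according as $(p+1)\rho$ is below, at or above $1/2$, where $\rho$ is a curvature ratio at the limit. We identify the rescaled limit in each case (Theorem \ref{thm:rate}).
\item For every signal distribution with a density, strict saddles are excluded as limits. For generic densities the limit is a strict local minimizer (Theorem \ref{thm:density}).
\item For exceptional training sets of any size the limit can be a strict saddle, so local minimality cannot hold for all distributions (Section \ref{sec:examples}).
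\end{enumerate}

\paragraph{Relationship with other works}
The closest results are those of \cite{lgwy,mbps} and their extensions to general surrogates \cite{smm}, subsampling \cite{mensch} and Markovian data \cite{lnb}, together with the bounds on the first-order optimality gap in \cite{lyu}. For nonconvex objectives these concern stationarity only. Stronger guarantees, such as \cite{gjb,noodl,gbw}, assume that the data are generated from a hidden dictionary.

Classical theorems on avoiding unstable equilibria \cite{pemantle,rt} assume a smooth mean field and noise in an unstable direction. Generic convergence to local minimizers is proved for subgradient methods in \cite{bhs,ddj}, after a linear tilt of the objective and under a similar noise assumption; it can fail without subdifferential regularity \cite{li}. The recent work \cite{qmmz} dispenses with the noise assumption, but without noise no result can cover every starting point. In our setting the objective is only piecewise smooth, and the noise takes finitely many values fixed by the data. Smoothness, nondegeneracy and excitation must therefore all be derived. Propositions \ref{prop:identity} and \ref{prop:generic} do this, and they are the main new ingredient.

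Several tools are borrowed. The first step of Proposition \ref{prop:limit} follows \cite{mbps,lgwy}. Working with the coefficients of the surrogate is standard for stochastic EM and related methods \cite{dlm,cm,dfhw}. Proposition \ref{prop:sep} adapts the two-trajectory comparison of \cite{jin}. The three regimes of Theorem \ref{thm:rate} are familiar from smooth stochastic approximation \cite{pelletier,zhang}.

\section{Preliminaries}

A signal is a vector $s\in\R^N$ on a periodic grid. A dictionary $d=(d_1,\dots,d_M)\in\R^n$ consists of filters $d_m\in\R^L$, where $L\ge2$ and $n=ML$. For coefficient maps $x=(x_1,\dots,x_M)\in\R^{MN}$ we write
\[
Dx=Xd=\sum_{m=1}^M d_m*x_m .
\]
The columns of $D$ are the shifts of the filters, and $D_S$ is the submatrix with columns in $S$. The subscript $m$ always selects a filter or its map. The subscript $j$ on $D$ or $x$ selects one column or one coefficient.

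\subsection{Problem settings}

Fix $\lambda>0$ and a signal distribution $P$, and put
\[
l(d,x;s)=\tfrac12\|Dx-s\|^2+\lambda\|x\|_1,\qquad f(d;s)=\min_x l(d,x;s),\qquad F(d)=\E f(d;s).
\]
The CDL problem is to minimize $F$ on $\rC=\{d:\|d_m\|\le1\ \forall m\}$. We write $\cM$ for the product of the unit spheres.

A minimizer $x$ of $l(d,\cdot\,;s)$ is a \emph{code}. All codes have the same residual $r=s-Dx$. They are characterized by $|D_j^Tr|\le\lambda$ for all $j$, with $D_j^Tr=\lambda\,\mathrm{sign}(x_j)$ when $x_j\ne0$ \cite{tib}. Consequently every code satisfies
\begin{equation}\label{eq:scale}
\ip{\nabla_{d_m}l(d,x;s)}{d_m}=-\ip{r}{d_m*x_m}=-\lambda\|x_m\|_1 .
\end{equation}
Let $E=E(d,s)=\{j:|D_j^Tr|=\lambda\}$. If $D_E$ is injective, the code $x(d;s)$ is unique. We call it \emph{strict} if, in addition, $x_j\neq0$ for every $j\in E$.

\subsection{The online framework}

Fix $p\ge0$, put $a=p+1$, and let $\omega_{\tau,t}=\tau^p/\sum_{i\le t}i^p$. Comparison with an integral gives
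\[
\omega_{\tau,t}\le w_t:=\omega_{t,t}\le a/t,\qquad w_t=a/t+O(t^{-2}).
\]

\paragraph{Algorithm 1 (Algorithm 2 of \cite{lgwy})} Start from $d^{(0)}\in\rC$. At step $t\ge1$:
\begin{enumerate}
\item Draw $s^{(t)}$ and compute a code $x^{(t)}$ for it with the dictionary $d^{(t-1)}$.
\item Form the surrogate $\F_t(d)=\sum_{\tau\le t}\omega_{\tau,t}\,l(d,x^{(\tau)};s^{(\tau)})$.
\item Compute $d^{(t)}$ by applying FISTA to $\F_t$ on $\rC$. Start it at $d^{(t-1)}$ and stop when the fixed point residual is at most $\tau_0/(1+\alpha t)$, where $\tau_0,\alpha>0$.
\end{enumerate}
Ties among codes are broken by any fixed measurable rule. We use only two properties of step 3, which are verified in Appendix \ref{app:fista} and also hold for exact minimization:
\begin{equation}\label{eq:update}
\F_t(d^{(t)})\le\F_t(d^{(t-1)}),\qquad
d^{(t)}\in\arg\min_{d\in\rC}\{\F_t(d)-\ip{e_t}{d}\}\ \text{ with }\|e_t\|\le c/t,
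\end{equation}
where $c$ is deterministic. Up to a constant, $\F_t(d)=\frac12d^TA_td-b_t^Td$. The \emph{statistic} $\theta_t=(A_t,b_t)$ and the \emph{usage} of filter $m$ are
\[
\theta_t=\sum_{\tau\le t}\omega_{\tau,t}\big((X^{(\tau)})^TX^{(\tau)},\,(X^{(\tau)})^Ts^{(\tau)}\big),\qquad
\nu_m^{(t)}=\lambda\sum_{\tau\le t}\omega_{\tau,t}\|x_m^{(\tau)}\|_1 .
\]

\section{Convergence of Algorithm 1}

\begin{assume}\label{as:data}
The signals are independent with law $P$, and lie in a compact set $\cS\subset\{\|s\|\le R\}$.
\end{assume}
This assumption is in force throughout. Comparing a code with $x=0$ gives $\|r\|\le R$ and $\|x\|_1\le R^2/(2\lambda)$. A dictionary is \emph{$\kappa$-regular} if $D_E^TD_E\succeq\kappa I$ for $E=E(d,s)$ and all $s\in\cS$. It is \emph{regular} if this holds for some $\kappa>0$.

\begin{assume}[with constants $\kappa,\nu>0$]\label{as:run}
Along some subsequence, $d^{(t)}$ converges to a $\kappa$-regular dictionary and $\min_m\nu_m^{(t)}\ge\nu$.
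\end{assume}
This is a property of a single run, and our conclusions hold almost surely on the runs that have it. Appendix \ref{app:assume} derives it from the assumptions of \cite{lgwy}. A condition on usage is necessary: changing an unused filter cannot increase $F$, so a dictionary with such a filter is never a strict local minimizer.

Near a regular dictionary, $\nabla f(d;s)=-X^Tr$ and $\nabla F=\E\nabla f$ (Lemma \ref{lem:code}). Using the unique code, set
\[
Z(d;s)=(X^TX,X^Ts),\qquad \bar Z(d)=\E Z(d;s),\qquad \nu_m(d)=\lambda\E\|x_m(d;s)\|_1 .
\]
We call $d^*\in\rC$ \emph{$(\kappa,\nu)$-admissible} if it is $\kappa$-regular, satisfies $\min_m\nu_m(d^*)\ge\nu$, and is stationary, meaning that $-\nabla F(d^*)$ is normal to $\rC$. It is \emph{admissible} if this holds for some $\kappa,\nu>0$. By \eqref{eq:scale}, an admissible point satisfies
\[
d^*\in\cM,\qquad \nabla F(d^*)=-\sN d^*,\qquad \sN=\mathrm{diag}\big(\nu_1(d^*)I_L,\dots,\nu_M(d^*)I_L\big).
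\]
Thus the usages are the Lagrange multipliers. Write $\theta^*=(A^*,b^*)=\bar Z(d^*)$.

\begin{prop}[Limit points]\label{prop:limit}
Almost surely $\F_t(d^{(t)})$ converges, and the following holds. Suppose $(d^{(t)},\theta_t,\nu^{(t)})\to(d^*,\theta,\bar\nu)$ along a subsequence, with $d^*$ regular and all $\bar\nu_m>0$. Then $d^*$ is admissible, $\theta=\bar Z(d^*)$, $\bar\nu_m=\nu_m(d^*)$, and $\lim_t\F_t(d^{(t)})=F(d^*)$.
\end{prop}
See Appendix \ref{app:limit} for the proof.

An admissible point is \emph{smooth} if $\bar Z$ is $C^1$ near it; then $F$ is $C^2$ there. Let $\cT$ be the tangent space of $\cM$ at such a point, and $\Pi$ the orthogonal projection onto it. Define three symmetric operators on $\cT$:
\[
H=\Pi(\nabla^2F(d^*)+\sN),\qquad B=\Pi(A^*+\sN),\qquad
\Gamma=\Pi\,\E[\nabla f(d^*;s)\nabla f(d^*;s)^T].
\]
They are the Hessian of $F$ on $\cM$, the Hessian of the limiting surrogate on $\cM$, and the covariance of the gradient noise. Note that $B\succ0$ even when $A^*$ is singular. Also $H\preceq B$, since the quadratic $\E\,l(\cdot,x(d^*;s);s)$ majorizes $F$ and touches it at $d^*$. Put
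\[
\rho=\min_{v\in\cT\setminus\{0\}}\frac{\ip{v}{Hv}}{\ip{v}{Bv}}\le1,\qquad \gamma=(p+1)\rho .
\]
The point is a \emph{strict saddle} if $\rho<0$. It is \emph{excited} if $\ip{v}{\Gamma v}>0$ for every nonzero $v\in\cT$ with $\ip{v}{Hv}\le0$.

A \emph{pattern} $\pi=(S,\sigma)$ is a set of columns together with signs. Wherever $D_S$ is injective, define $x^\pi$, supported on $S$, and $r^\pi,f^\pi$ by
\begin{equation}\label{eq:pattern}
x^\pi_S=(D_S^TD_S)^{-1}(D_S^Ts-\lambda\sigma),\qquad r^\pi=s-Dx^\pi,\qquad f^\pi=\tfrac12\|r^\pi\|^2+\lambda\sigma^Tx^\pi_S .
\end{equation}
These are rational functions of $(d,s)$. For $S=E(d,s)$ and $\sigma=\mathrm{sign}(D_E^Tr)$, which we call the pattern of $(d,s)$, they equal the code, residual and loss. If the code is strict, they do so in a neighborhood of $(d,s)$.

\begin{prop}[Curvature identity]\label{prop:identity}
Fix a pattern and omit it from the notation. Let a dot denote the derivative with respect to $d$ in a direction $v\in\R^n$. Then
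\begin{equation}\label{eq:identity}
\nabla_s\dot f=\dot r,\qquad
\ddot f=-2\ip{\dot r}{\dot Dx}-\|\dot r\|^2=\|\dot Dx\|^2-\|D\dot x\|^2 .
\end{equation}
In particular, $\nabla_s\dot f=0$ implies $\ddot f=0$.
\end{prop}
So a signal contributes curvature along $v$ only if its gradient along $v$ is sensitive to that signal. If few signals are sensitive, the positive term $\sN$ in $H$ dominates. If many are, their gradients cannot all vanish along $v$ unless the data are exceptional. This leads to the next result. Both are proved in Appendix \ref{app:generic}. Set
\begin{equation}\label{eq:K0}
\Omega=R\sqrt{L/\kappa}+\frac{R^2}{2\lambda},\qquad
K_0=\frac{\Omega^2}{\nu}\big(2ML+1+\kappa^{-1/2}\big).
\end{equation}

\begin{prop}[Stationary points of almost every training set]\label{prop:generic}
For each $K$ there is a Lebesgue null set $\mathcal N_K\subset(\R^N)^K$, depending only on $\lambda$ and the signal and dictionary shapes, with the following property. Let $P$ be uniform on $\cS=\{s_1,\dots,s_K\}$, where $(s_1,\dots,s_K)\notin\mathcal N_K$, and let $K>K_0$. Then at every $(\kappa,\nu)$-admissible point all $K$ codes are strict. The point is smooth and excited, and $H$ is invertible.
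\end{prop}

\begin{prop}[Limit on the speed of approach]\label{prop:sep}
Let $d^*$ be a smooth admissible point with $\gamma<1$. Suppose that $\ip{v}{\Gamma v}>0$ for some $v\in\ker(H-\rho B)$. For every $\beta>\gamma$ there is an open ball $\cB$ around $\theta^*$ such that
\[
\Prob\big(\theta_t\in\cB\text{ for all large }t,\ \text{and }\|\theta_t-\theta^*\|=O(t^{-\beta})\big)=0 .
\]
\end{prop}
With $\beta=0$ this excludes excited strict saddles. With $\beta>0$ it bounds the error at a minimizer from below. Appendix \ref{app:sep} contains the proof.

\begin{theorem}[Almost sure convergence to a strict local minimizer]\label{thm:main}
Let $P$ be uniform on a training set $\cS$ of size $K$ outside the null set $\mathcal N_K$, and let $\kappa,\nu>0$ be such that $K>K_0$. For every $d^{(0)}\in\rC$ and every $p\ge0$, almost surely on the runs satisfying Assumption \ref{as:run}:
\begin{enumerate}
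\item $d^{(t)}$ converges to a smooth admissible point $d^*$, and both $\F_t(d^{(t)})$ and $F(d^{(t)})$ converge to $F(d^*)$.
\item $H\succ0$ at $d^*$, and there is $c>0$ with $F(d)\ge F(d^*)+c\|d-d^*\|^2$ for all $d\in\rC$ near $d^*$.
\item For every $\beta<\min\{1/2,(p+1)\rho\}$,
\[
\|d^{(t)}-d^*\|=O(t^{-\beta}),\qquad F(d^{(t)})-F(d^*)=O(t^{-2\beta}).
\]
\item The codes at $d^*$ are strict, and the support and signs of each $x(d^{(t)};s_k)$ are eventually constant.
\end{enumerate}
\end{theorem}
We prove this in Appendix \ref{app:main}. A training set drawn from any joint density avoids $\mathcal N_K$ with probability one, whatever symmetries that density has. So does any fixed training set after one arbitrarily small Gaussian perturbation.

\section{Effect of the forgetting exponent}

At a point with $H\succ0$, choose a basis of $\cT$ with $Hv_i=\rho_iBv_i$ and $\ip{v_i}{Bv_k}=\delta_{ik}$. Put $\gamma_i=a\rho_i$ and $\Gamma_{ik}=\ip{v_i}{\Gamma v_k}$. The next theorem applies to the limits in Theorem \ref{thm:main}.

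\begin{theorem}[Exact asymptotics]\label{thm:rate}
Let $\cS$ be finite, and let $d^*$ be an admissible point with strict codes and $H\succ0$. Suppose that $\{d^{(t)}\to d^*\}$ has positive probability. Conditionally on this event:
\begin{enumerate}
\item If $\gamma<1/2$, then $t^\gamma(d^{(t)}-d^*)$ converges almost surely to a vector in $\ker(H-\rho B)$. This vector is almost surely nonzero if $\ip{v}{\Gamma v}>0$ for some $v$ in that space.
\item If $\gamma=1/2$, then $\sqrt{t/\log t}\,(d^{(t)}-d^*)$ converges in law to $\sum_i\zeta_iv_i$. Here $\zeta$ is centered Gaussian, with $\E\zeta_i\zeta_k=a^2\Gamma_{ik}$ when $\gamma_i=\gamma_k=1/2$ and $\E\zeta_i\zeta_k=0$ otherwise.
\item If $\gamma>1/2$, then $\sqrt t\,(d^{(t)}-d^*)$ converges in law to $\sum_i\zeta_iv_i$. Here $\zeta$ is centered Gaussian, with $\E\zeta_i\zeta_k=a^2\Gamma_{ik}/(\gamma_i+\gamma_k-1)$.
\end{enumerate}
\end{theorem}
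See Appendix \ref{app:rate} for the proof. The iterates eventually lie on $\cM$, so in the third case $t(F(d^{(t)})-F(d^*))$ converges in law to $\frac12\sum_i\rho_i\zeta_i^2$. This limit has mean
\[
\frac12\sum_i\frac{(p+1)^2\rho_i\,\Gamma_{ii}}{2(p+1)\rho_i-1}.
\]
Thus too small a $p$ costs a power of $t$, while too large a $p$ costs a factor linear in $p$. This is consistent with the experiments in \cite{lgwy}, where an intermediate value works best.

\section{Learning from continuous distributions and masked images}

\begin{theorem}[Distributions with a density]\label{thm:density}
Let $\cS$ have positive Lebesgue measure, and let $P$ have a density on $\cS$. Then every admissible point is smooth and excited. Moreover:
\begin{enumerate}
\item For every $d^{(0)}$ and $p$, the probability that $d^{(t)}$ converges to some admissible strict saddle is zero.
\item There is a dense $G_\delta$ set of densities in the $L^1$ topology for which, for every $d^{(0)},p,\kappa,\nu$, conclusions 1--3 of Theorem \ref{thm:main} hold almost surely on the runs satisfying Assumption \ref{as:run}.
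\end{enumerate}
\end{theorem}
This is proved in Appendix \ref{app:density}.

The proofs of all three theorems use only two properties of convolution. Each column of $D$ is the image of one filter under a fixed linear map of norm at most one, and $\|\dot D\|\le\sqrt L\|v\|$. Both survive the deletion of rows, so the theorems hold for masked CDL with a fixed binary mask. Both also hold for $D=[d_1,\dots,d_M]$, which covers the surrogate method of \cite{mbps} with exact dictionary updates.

\section{Examples}\label{sec:examples}

Take $N=4$, $L=2$, $M=1$ and $d^*=(1,0)$. Then $D=I$, and $\cT$ is spanned by $v=(0,1)$, for which $\dot D$ is the cyclic shift.

\subsection{An exceptional training set}
Let $\sigma=(1,1,-1,-1)$ and $s_k=c_k\sigma$, with $c_k\in[2\lambda,3\lambda]$. The codes at $d^*$ are $(c_k-\lambda)\sigma$, and $\nabla f(d^*;s_k)=-4\lambda(c_k-\lambda)d^*$. A run started at $d^*$ therefore never moves. It satisfies Assumption \ref{as:run} with $\kappa=1$ and $\nu=4\lambda^2$, for every $K$. Since $\dot D^T\sigma=-\dot D\sigma$, the derivative of the $k$th code is $-c_k\dot D\sigma$, and \eqref{eq:identity} gives
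\[
H=\frac4K\sum_k\big[(c_k-\lambda)^2-c_k^2+\lambda(c_k-\lambda)\big]=-\frac{4\lambda}K\sum_kc_k<0 .
\]
So $\mathcal N_K$ cannot be dropped. Some lower bound on $K$ is needed too. For $K=1$ this saddle persists for all nearby signals by the implicit function theorem, and a run started there stays there.

\subsection{Slow convergence without forgetting}
Let $P$ be uniform on $s_\pm=\varsigma(\cos\phi_0,\pm\sin\phi_0,0,0)$, where $\phi_0>0$ is small and $\varsigma=\lambda(1+\frac94\phi_0^2)$. Then $\varsigma\cos2\phi_0>\lambda$. On the arc $d=(\cos\phi,\sin\phi)$, $|\phi|\le\phi_0$, both codes are strict, with the single nonzero coefficient $\varsigma\cos(\phi\mp\phi_0)-\lambda>0$.

Start on this arc and use exact updates. Inductively, $A_t$ is a multiple of the identity, $b_t$ lies in the cone over the arc, and $\|b_t\|\ge\|A_t\|$. Hence $d^{(t)}=b_t/\|b_t\|$ stays on the arc, and every run satisfies Assumption \ref{as:run}. On the arc,
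\[
\frac{dF}{d\phi}=\varsigma\sin\phi\,(\varsigma\cos\phi\cos2\phi_0-\lambda\cos\phi_0)
\]
vanishes only at $\phi=0$, so $d^{(t)}\to d^*$ almost surely by Proposition \ref{prop:limit}.

With $x=\varsigma\cos\phi_0-\lambda$ and $y=\varsigma\sin\phi_0$, we have $B=x^2+\lambda x$, $H=B-y^2$ and $\Gamma=x^2y^2>0$. Thus $\rho\to3/7$ as $\phi_0\to0$. By Theorem \ref{thm:rate}, the error for $p=0$ is almost surely of exact order $t^{-\rho}$, whereas $p=1$ gives order $t^{-1/2}$.

\section{Conclusions}

For almost every large training set, online CDL converges to a strict local minimizer unless the run degenerates, and its speed is governed by $(p+1)\rho$. Three limitations remain. The threshold $K_0$ is a worst-case bound that depends on $\kappa$ and $\nu$, and it far exceeds the training set sizes used in \cite{lgwy}. Runs that violate Assumption \ref{as:run} are not covered. Finally, the rates are asymptotic and do not bound the time spent near saddles.

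\appendix

\section{Properties of the FISTA update}\label{app:fista}

FISTA uses a fixed step $\eta>0$ with $\eta\|A_t\|\le1$, which is possible because the codes are bounded. Its iterates are $g^{i+1}=\mathrm{Proj}_\rC(y^i-\eta\nabla\F_t(y^i))$. The extrapolated points satisfy $y^0=g^0=d^{(t-1)}$ and $\|y^i-g^i\|\le\|g^i-g^{i-1}\|$. The projected gradient inequality \cite[Lemma 2.3]{fista} reads
\[
\F_t(g^{i+1})+\tfrac1{2\eta}\|g^{i+1}-g^i\|^2\le\F_t(g^i)+\tfrac1{2\eta}\|y^i-g^i\|^2 .
\]
Chaining these inequalities gives the first part of \eqref{eq:update}.

At termination, $d^{(t)}=g^{i+1}$ and $\|y^i-d^{(t)}\|\le\tau_0/(1+\alpha t)$. Put $e_t=(\eta^{-1}I-A_t)(y^i-d^{(t)})$. By the projection step, $e_t-\nabla\F_t(d^{(t)})$ is normal to $\rC$ at $d^{(t)}$. Convexity gives the second part.

\section{Details of the assumptions}\label{app:assume}

In \cite{lgwy} it is assumed that $D_S^TD_S\succeq\kappa I$ for the support $S$ of the code, for all signals and dictionaries. If $x$ is a code of $s$ and $(E,\sigma)$ is the pattern, then $x+\epsilon\sigma$ is a code of $s+\epsilon D_E\sigma$ with support exactly $E$. So that assumption, imposed on signals in any neighborhood of $\cS$, makes every dictionary in $\rC$ $\kappa$-regular. The formulation in terms of $E$ is the one in \cite{mbps}.

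It is also assumed in \cite{lgwy} that $A_t\succeq\mu I$. The diagonal entries in block $m$ of $A_t$ equal $\sum_\tau\omega_{\tau,t}\|x_m^{(\tau)}\|^2\le R^2\nu_m^{(t)}/(2\lambda^2)$. Under those assumptions, every run therefore satisfies Assumption \ref{as:run} with $\nu=2\lambda^2\mu/R^2$.

\section{Proofs of the propositions and theorems}

Three lemmas are used repeatedly.

\begin{lemma}[Regularity of codes]\label{lem:code}
Every regular dictionary has a neighborhood $U$ of regular dictionaries on which $x(d;s)$ and $Z(d;s)$ are Lipschitz in $d$, uniformly in $s\in\cS$. On $U$ we have $\nabla f=-X^Tr$ and $\nabla F=\E\nabla f$. For each $d\in U$, the code is strict for Lebesgue-almost every $s\in\cS$. If $P$ has a density, then $\bar Z$ is $C^1$ on $U$ and may be differentiated under the expectation.
\end{lemma}
\begin{proof}
Codes are bounded, limits of codes are codes, and the residual is unique. Hence $r$ is continuous in $(d,s)$. Let $d^*$ be $\kappa$-regular. By compactness of $\cS$, for $d$ in a small ball $U$ around $d^*$, every $E(d,s)$ is contained in some $E(d^*,s')$ with $s'\in\cS$. Shrink $U$ so that the Gram matrices of these finitely many sets are at least $\kappa I/2$ throughout $U$.

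The code is then unique and continuous. It is a continuous selection from finitely many functions \eqref{eq:pattern} with a common Lipschitz constant, so it has the same constant on the convex set $U$ \cite[Ch.~4]{scholtes}. Danskin's theorem and dominated convergence give the gradients.

If a code is not strict, then $x_j^\pi(d;s)=0$ for some pattern and some $j\in S$. This is a nonconstant affine equation in $s$, so such signals lie in finitely many hyperplanes. For every other $s$, $Z(\cdot\,;s)$ is smooth near $d$ with uniformly bounded derivative. Dominated convergence gives both the derivative of $\bar Z$ and its continuity.
\end{proof}

\begin{lemma}[Local recursion]\label{lem:local}
Let $d^*$ be a smooth admissible point. For $\theta=(A,b)$ near $\theta^*$, the function $\frac12d^TAd-b^Td$ has a unique minimizer $T(\theta)$ on $\rC$. The map $T$ is smooth, takes values in $\cM$, and satisfies $T(\theta^*)=d^*$. Put
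\[
h(\theta;s)=Z(T(\theta);s)-\theta,\qquad \bar h=\E h,\qquad J=-\bar h'(\theta^*),\qquad T'=T'(\theta^*).
\]
On a ball $\cB_0$ around $\theta^*$, $h$ is bounded and uniformly Lipschitz in $\theta$, $\bar h$ is $C^1$, and $\bar h(\theta^*)=0$. Moreover:
\begin{enumerate}
\item If $t$ exceeds a deterministic threshold and $\theta_{t-1}\in\cB_0$, then $d^{(t-1)}\in\cM$ and, with deterministic constants,
\begin{equation}\label{eq:rec}
d^{(t-1)}=T(\theta_{t-1})+O(1/t),\qquad
\theta_t=\theta_{t-1}+\frac at\,h(\theta_{t-1};s^{(t)})+O(t^{-2}).
\end{equation}
\item The eigenvalues of $J$ are real and at least $\rho$. If $\rho<1$, the space of statistics has a $J$-invariant splitting $\cY_1\oplus\cY_2$, with $J=\rho I$ on $\cY_1$ and all eigenvalues larger than $\rho$ on $\cY_2$. The map $T'$ sends $\cY_1$ injectively into $\ker(H-\rho B)$.
\item If $Hv=\rho'Bv$, the functional $\ell_v(u)=\ip{Bv}{T'u}$ satisfies $\ell_v\circ J=\rho'\ell_v$ and $\ell_v(h(\theta^*;s))=-\ip{\nabla f(d^*;s)}{v}$.
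\end{enumerate}
\end{lemma}
\begin{proof}
Consider the equations $(A+\tilde\sN)d=b$ and $\|d_m\|^2=1$, in the unknowns $d$ and $\tilde\sN=\mathrm{diag}(\tilde\nu_mI_L)$. They hold at $(\theta^*,d^*,\sN)$, because $\nabla F(d^*)=A^*d^*-b^*$. Their Jacobian is nonsingular there, because $A^*+\sN\succ0$ and the constraint gradients are independent. The implicit function theorem gives a smooth solution with $\tilde\sN\succ0$ and $A+\tilde\sN\succ0$. It uniquely minimizes the Lagrangian, so it is the unique minimizer on $\rC$. Differentiation gives
\begin{equation}\label{eq:Tprime}
T'(\delta A,\delta b)=-B^{-1}\Pi(\delta A\,d^*-\delta b).
\end{equation}
The properties of $h$ follow from Lemma \ref{lem:code}. By \eqref{eq:update}, $d^{(t-1)}=T(A_{t-1},b_{t-1}+e_{t-1})$. Together with $\theta_t=\theta_{t-1}+w_t(Z(d^{(t-1)};s^{(t)})-\theta_{t-1})$, this proves part 1.

Write $\bar Z=(\bar A,\bar b)$ and differentiate $\nabla F(d)=\bar A(d)d-\bar b(d)$. With \eqref{eq:Tprime} this yields $T'\bar Z'(d^*)v=v-B^{-1}Hv$ for $v\in\cT$. Since $J=I-\bar Z'(d^*)T'$, we obtain
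\[
T'J=B^{-1}HT',\qquad J=I\ \text{ on }\ker T'.
\]
The map $T'$ is onto $\cT$, and $B^{-1}H$ is diagonalizable with real spectrum and least eigenvalue $\rho\le1$. This gives part 2, with $\cY_1$ the generalized eigenspace of $J$ for $\rho$. Part 3 follows from the last display, \eqref{eq:Tprime} and $\Pi\nabla F(d^*)=0$.
\end{proof}

We also use a standard consequence of the Jordan form. On an invariant subspace where all eigenvalues of $aJ$ exceed $\alpha'$, there is a Euclidean norm in which
\begin{equation}\label{eq:norm}
\|I-(a/t)J\|\le1-\alpha'/t\quad\text{for large }t .
\end{equation}
On such a subspace, induction shows that
\begin{equation}\label{eq:chung}
u_t=(I-(a/t)J)u_{t-1}+o(\|u_{t-1}\|/t)+O(t^{-1-\beta}),\ \ \beta<\alpha'\quad\Longrightarrow\quad u_t=O(t^{-\beta}).
\end{equation}

\begin{lemma}[Transversality]\label{lem:sard}
Let $G(z,y)$ be a $C^1$ map from an open subset of $\R^i\times\R^q$ to $\R^{i'}$. Call a zero \emph{transversal} if the total derivative is onto there. For almost every $y$ the following holds. If $i'=i$, then $\partial_zG$ is invertible at every transversal zero $(z,y)$. If $i'>i$, there is no transversal zero $(z,y)$.
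\end{lemma}
\begin{proof}
The transversal zeros form a $C^1$ manifold of dimension $q+i-i'$. If $i'>i$, its projection to $\R^q$ is null. If $i'=i$, the projection is critical exactly where $\partial_zG$ is singular. Its critical values are null by Sard's theorem for $C^1$ maps between manifolds of equal dimension.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limit}}\label{app:limit}

The functions $f(\cdot\,;s)$ are uniformly bounded and Lipschitz on $\rC$, and $\sum_\tau\omega_{\tau,t}^2\le a/t$. Hoeffding's inequality on a $1/t$-net and the Borel--Cantelli lemma give, almost surely,
\[
\sup_{d\in\rC}\Big|\sum_{\tau\le t}\omega_{\tau,t}f(d;s^{(\tau)})-F(d)\Big|=O(t^{-1/3}).
\]
Applied to a countable dense family of continuous functions on $\cS$, the same tools show that $\sum_\tau\omega_{\tau,t}\delta_{s^{(\tau)}}\to P$ weakly.

Put $u_t=\F_t(d^{(t)})\ge0$ and $\chi_t=u_t-F(d^{(t)})$. Since $l\ge f$, the negative part of $\chi_t$ is $O(t^{-1/3})$. By \eqref{eq:update},
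\[
u_t\le u_{t-1}-w_t\chi_{t-1}+w_t\big[f(d^{(t-1)};s^{(t)})-F(d^{(t-1)})\big].
\]
The last terms are the increments of an $L^2$-bounded martingale. Hence, almost surely, $u_t$ converges and $\sum_t|\chi_t|/t<\infty$. Fix a run with all these properties.

Let $(t_i)$ be a subsequence as in the statement. After a further extraction, the measures $\sum_\tau\omega_{\tau,t_i}\delta_{(x^{(\tau)},s^{(\tau)})}$ converge weakly to a measure $Q$ whose second marginal is $P$. Then $\F_{t_i}\to g:=\int l(\cdot,x;s)\,dQ$ uniformly on $\rC$.

Let $\epsilon_i^2=1/t_i+\sum_{t\ge t_i}|\chi_t|/t$, which tends to zero. There is $t_i'\in[t_i,(1+\epsilon_i)t_i]$ with $|\chi_{t_i'}|\le\epsilon_i^2/\log(1+\epsilon_i)\to0$. Also $\F_{t_i'}-\F_{t_i}=O(\epsilon_i)$ on $\rC$. Let $\bar d$ be a limit point of $d^{(t_i')}$. By \eqref{eq:update}, both $\bar d$ and $d^*$ minimize $g$ on $\rC$, and $g(\bar d)=F(\bar d)=\lim u_t$.

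The equality $g(\bar d)=F(\bar d)$ says that $x$ is a code for $(\bar d,s)$, for $Q$-almost every $(x,s)$. By \eqref{eq:scale}, $\ip{\nabla_{d_m}g(\bar d)}{\bar d_m}=-\bar\nu_m<0$. Optimality then forces $\|\bar d_m\|=1$ and $\nabla_{d_m}g(\bar d)=-\bar\nu_m\bar d_m$. For $d\in\rC$, convexity gives
\[
g(d)-g(\bar d)\ge\sum_m\bar\nu_m\big(1-\ip{\bar d_m}{d_m}\big)\ge\tfrac12\sum_m\bar\nu_m\|d_m-\bar d_m\|^2 .
\]
Thus $d^*=\bar d$. Since $d^*$ is regular, $Q$ is the law of $(x(d^*;s),s)$. Therefore $\theta=\bar Z(d^*)$, $\bar\nu_m=\nu_m(d^*)$ and $\nabla F(d^*)=\nabla g(d^*)$. The last equality shows that $d^*$ is stationary. \qed

\subsection{Proofs of Propositions \ref{prop:identity} and \ref{prop:generic}}\label{app:generic}

\begin{proof}[Proof of Proposition \ref{prop:identity}]
The vector $x_S$ minimizes $\frac12\|s-D_Sx_S\|^2+\lambda\sigma^Tx_S$. Hence $\nabla_sf=r$ and $\dot f=-\ip{r}{\dot Dx}$. Equality of mixed partial derivatives gives $\nabla_s\dot f=\dot r$. Differentiating $r=s-Dx$ and $D_S^Tr=\lambda\sigma$ gives
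\begin{equation}\label{eq:dots}
\dot r=-\dot Dx-D\dot x,\qquad \dot D_S^Tr=-D_S^T\dot r .
\end{equation}
Since $D$ is linear in $d$,
\[
\ddot f=-\ip{\dot r}{\dot Dx}-\ip{r}{\dot D\dot x}=-\ip{\dot r}{\dot Dx}+\ip{\dot r}{D\dot x}.
\]
Eliminating either $D\dot x$ or $\dot r$ by \eqref{eq:dots} gives the two formulas.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Write $\mathbf s=(s_1,\dots,s_K)$ and fix a finite atlas of $\cM$. For patterns $\pi_1,\dots,\pi_K$, let $G(d,\mathbf s)$ be the gradient, in a chart, of $\frac1K\sum_kf^{\pi_k}(d;s_k)$ on $\cM$. Apply Lemma \ref{lem:sard}, with parameter $\mathbf s$, to the following maps on their natural domains:
\begin{itemize}
\item[(a)] $(d,\mathbf s)\mapsto\big(G(d,\mathbf s),x_j^{\pi_k}(d;s_k)\big)$, for each $k$ and each column $j$ of $\pi_k$;
\item[(b)] $G$ itself;
\item[(c)] $(d,v,\mathbf s)\mapsto\big(\ip{\nabla f^{\pi_k}(d;s_k)}{v}\big)_{k\in I}$, where $(d,v)\in\R^{2n}$ and $|I|=2n+1$.
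\end{itemize}
There are finitely many such maps. Let $\mathcal N_K$ be the union of their exceptional sets.

Let $\mathbf s\notin\mathcal N_K$, let $d^*$ be $(\kappa,\nu)$-admissible, and let $\pi_k$ be the pattern of $(d^*,s_k)$. Then $G(d^*,\mathbf s)=0$. For each signal, \eqref{eq:dots} gives
\[
D\dot x=D_S(D_S^TD_S)^{-1}\dot D_S^Tr-P_S\dot Dx,\qquad
\dot r=-D_S(D_S^TD_S)^{-1}\dot D_S^Tr-(I-P_S)\dot Dx,
\]
where $P_S$ projects onto the range of $D_S$. Young's inequality gives $\|\dot D^Tr\|\le\sqrt LR\|v\|$ and $\|\dot Dx\|\le\|x\|_1\|v\|$. Hence
\begin{equation}\label{eq:bounds}
\|D\dot x\|\le\Omega\|v\|,\qquad\|\dot r\|\le\Omega\|v\|,\qquad\|\dot x\|\le\kappa^{-1/2}\Omega\|v\| .
\end{equation}
Use a subscript $k$ on $\dot r$ and $\ddot f$ for the $k$th signal. The quadratic form of $\partial_dG$ on $\cT$ is $\mathcal H(v)=\frac1K\sum_k\ddot f_k+\ip{v}{\sN v}$. By \eqref{eq:identity}, $\ddot f_k=0$ when $\dot r_k=0$, and $\ddot f_k\ge-\Omega^2\|v\|^2$ always. Thus
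\begin{equation}\label{eq:count}
\mathcal H(v)\ge\Big(\nu-\frac{\Omega^2}K\,\#\{k:\dot r_k\ne0\}\Big)\|v\|^2 .
\end{equation}

\emph{The codes are strict.} Otherwise some $\psi=x_j^{\pi_k}(d;s_k)$ vanishes at $(d^*,\mathbf s)$, which is then a zero of a map (a). This zero is not transversal. So a nonzero pair $(v,z)\in\cT\times\R$ annihilates the range of the derivative. Differentiating with respect to each signal, and then with respect to $d$ along $v$, we get
\[
\dot r_i=0\ \ (i\ne k),\qquad \dot r_k/K+z\nabla_{s_k}\psi=0,\qquad \mathcal H(v)+z\dot\psi=0 .
\]
By \eqref{eq:pattern}, $\ip{D_j}{\nabla_{s_k}\psi}=1$, so $\|\nabla_{s_k}\psi\|\ge1$. Hence $|z|\le\Omega\|v\|/K$, and in particular $v\neq0$. Now \eqref{eq:bounds} and \eqref{eq:count} give
\[
(\nu-\Omega^2/K)\|v\|^2\le\mathcal H(v)\le\kappa^{-1/2}\Omega^2\|v\|^2/K,
\]
which contradicts $K>K_0$. So all codes are strict. They are therefore rational near $d^*$, the point is smooth, and $\mathcal H(v)=\ip{v}{Hv}$.

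\emph{$H$ is invertible.} If $v$ annihilates the range of the total derivative of $G$, then all $\dot r_k$ vanish and $\mathcal H(v)=0$. By \eqref{eq:count}, $v=0$. Thus $(d^*,\mathbf s)$ is a transversal zero of (b), and Lemma \ref{lem:sard} applies.

\emph{The point is excited.} Suppose $v\ne0$, $\mathcal H(v)\le0$ and $\ip{v}{\Gamma v}=0$. Then $\ip{\nabla f(d^*;s_k)}{v}=0$ for all $k$. By \eqref{eq:count}, at least $K\nu/\Omega^2>2n+1$ indices have $\dot r_k\ne0$. Choose $I$ among them. The $k$th component of (c) has gradient $\dot r_k\ne0$ in $s_k$ and does not involve the other signals. So $(d^*,v,\mathbf s)$ is a transversal zero of (c), contrary to $\mathbf s\notin\mathcal N_K$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sep}}\label{app:sep}

Since $\gamma<1$, we have $\rho<1$, so the splitting of Lemma \ref{lem:local} is available. Choose $\gamma<\alpha_1<\alpha_2$, with $\alpha_1<\min\{\beta,1\}$ and $\alpha_2$ below the spectrum of $aJ$ on $\cY_2$. Give $\cY_2$ the norm \eqref{eq:norm} with $\alpha'=\alpha_2$.

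\emph{Step 1: a cone.} For the given $v$, the functional $\ell_v$ vanishes on $\cY_2$. The variable $\ell_v(h(\theta^*;s))$ is centered and has positive variance. Hence there are $c_0,q>0$ such that both sets
\[
\cS_\pm=\{s\in\cS:\pm\ell_v(h(\theta^*;s))\ge c_0\}
\]
have probability at least $q$. Let $\mathcal K$ be the closed convex hull of the vectors $h(\theta^*;s)-h(\theta^*;\hat s)$ with $s\in\cS_+$ and $\hat s\in\cS_-$. It is compact, and it misses $\cY_2$ because $\ell_v\ge2c_0$ on it. So there are $c_1,c_2>0$ such that
\[
\Psi(u_1+u_2)=\|u_1\|-c_1\|u_2\|\qquad(u_1\in\cY_1,\ u_2\in\cY_2)
\]
is at least $2c_2$ on $\mathcal K$. The function $\Psi$ is Lipschitz and positively homogeneous.

We will choose a small $\epsilon\in(0,1/2)$, then a large integer $k$, and then let $t_0$ be large. Implied constants below do not depend on these choices. Let $\cB\subset\cB_0$ be an open ball around $\theta^*$, of radius at most $\epsilon$, on which $\|\bar h'+J\|\le\epsilon$. For an integer $i$, let
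\[
\mathcal A=\{\theta_t\in\cB\text{ for all }t\ge i,\ \text{and }\|\theta_t-\theta^*\|=O(t^{-\beta})\}.
\]
It suffices to prove $\Prob(\mathcal A)=0$ for each $i$.

\emph{Step 2: two runs.} Let $t_0\ge i$ and $t_1=t_0+k$. Run a second copy $\hat\theta_t$ of the algorithm on the same signals, except that for $t_0<t\le t_1$ it receives independent signals $\hat s^{(t)}$. Let $\hat{\mathcal A}$ be its version of $\mathcal A$, and put $\Delta_t=\theta_t-\hat\theta_t$.

For $t>t_1$, when $\theta_{t-1}$ and $\hat\theta_{t-1}$ are distinct and both lie in $\cB$, define
\[
\xi_t=h(\theta_{t-1};s^{(t)})-h(\hat\theta_{t-1};s^{(t)})-\bar h(\theta_{t-1})+\bar h(\hat\theta_{t-1}),\qquad
\Xi_t=\frac{\xi_t\,\ip{\Delta_{t-1}}{\cdot\,}}{\|\Delta_{t-1}\|^2}.
\]
Otherwise set $\Xi_t=0$. Since $h$ is Lipschitz, the operators $\Xi_t$ are uniformly bounded martingale differences for the joint filtration. Put $W_t=\sum_{\tau>t}(a/\tau)\Xi_\tau$. By Doob's inequality, $\sup_{t\ge t_1}\|W_t\|^2$ has conditional mean $O(1/t_1)$ given the joint past up to $t_1$.

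Let $\mathcal G_{t_0}$ be generated by the first $t_0$ signals. For large $t_0$, the event
\[
\mathcal D=\{s^{(t)}\in\cS_+\text{ and }\hat s^{(t)}\in\cS_-\text{ for }t_0<t\le t_1\}\cap\Big\{\sup_{t\ge t_1}\|W_t\|\le\epsilon\Big\}
\]
therefore satisfies $\Prob(\mathcal D\mid\mathcal G_{t_0})\ge q^{2k}/2$.

\emph{Step 3: the runs separate.} Suppose that $\mathcal D$, $\mathcal A$ and $\hat{\mathcal A}$ all occur. Put $U_t=(I+W_t)\Delta_t$. Summing \eqref{eq:rec} over the block shows that $t_1U_{t_1}/(ak)$ is within $O(\epsilon+k/t_0)$ of $\mathcal K$. For small $\epsilon$ and large $t_0$,
\begin{equation}\label{eq:kick}
\Psi(U_{t_1})\ge c_2ak/t_1 .
\end{equation}
For $t>t_1$, \eqref{eq:rec} gives
\[
\Delta_t=\big(I-\tfrac atJ+\tfrac at\Xi_t\big)\Delta_{t-1}+O\big(\epsilon\|\Delta_{t-1}\|/t+t^{-2}\big).
\]
Multiply by $I+W_t$, and use $W_t+\frac at\Xi_t=W_{t-1}$ and $\|W_t\|,\|W_{t-1}\|\le\epsilon$. This removes the noise:
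\[
U_t=\big(I-\tfrac atJ\big)U_{t-1}+O\big(\epsilon\|U_{t-1}\|/t+t^{-2}\big).
\]
Write $U_{t-1}=u_1+u_2$. By \eqref{eq:norm},
\[
\Psi(U_t)-\Big(1-\frac{\alpha_1}t\Big)\Psi(U_{t-1})\ge
\frac{(\alpha_1-\gamma)\|u_1\|+c_1(\alpha_2-\alpha_1)\|u_2\|}{t}-O\Big(\frac{\epsilon\|U_{t-1}\|}t+\frac1{t^2}\Big).
\]
For small $\epsilon$ the right side is at least $-c_3/t^2$, with $c_3$ independent of $k$ and $t_0$. Put $c_4=c_3/(1-\alpha_1)$. Since $(1-\alpha_1/t)/(t-1)-1/t\ge(1-\alpha_1)/t^2$, we obtain
\[
\Psi(U_t)-\frac{c_4}t\ge\Big(1-\frac{\alpha_1}t\Big)\Big(\Psi(U_{t-1})-\frac{c_4}{t-1}\Big).
\]
Choose $k$ with $c_2ak>c_4$. By \eqref{eq:kick}, iteration gives $\liminf_t t^{\alpha_1}\Psi(U_t)>0$, and hence $\liminf_t t^{\alpha_1}\|\Delta_t\|>0$. But on $\mathcal A\cap\hat{\mathcal A}$ we have $\Delta_t=O(t^{-\beta})$ with $\beta>\alpha_1$. This is a contradiction.

\emph{Step 4: conclusion.} On $\mathcal D$, at least one of $\mathcal A,\hat{\mathcal A}$ fails. The two runs have the same conditional law given $\mathcal G_{t_0}$. Hence $\Prob(\mathcal A\mid\mathcal G_{t_0})\le1-q^{2k}/4$ for all large $t_0$. By L\'evy's zero--one law, the left side tends almost surely to the indicator of $\mathcal A$. So $\Prob(\mathcal A)=0$. \qed

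\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For conclusions 1--3 we use only the following part of Proposition \ref{prop:generic}: every $(\kappa,\nu)$-admissible point is smooth and excited, with $H$ invertible. Such points are isolated among the critical points of $F$ on $\cM$. There are thus countably many, and we may discard a null event for each.

\emph{Convergence.} By Assumption \ref{as:run} and Proposition \ref{prop:limit}, the sequence $(\theta_t,\nu^{(t)})$ has a limit point $(\theta^*,\nu(d^*))$ with $d^*$ $(\kappa,\nu)$-admissible. Let $(\theta,\bar\nu)$ be any limit point close enough to it. Then all $\bar\nu_m$ are positive. Along the corresponding subsequence, $d^{(t)}\to T(\theta)$ by \eqref{eq:rec}, and $T(\theta)$ is regular by Lemma \ref{lem:code}. By Proposition \ref{prop:limit}, $T(\theta)$ is admissible. Isolation gives $T(\theta)=d^*$, and hence $(\theta,\bar\nu)=(\theta^*,\nu(d^*))$.

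The sequence is bounded and its increments tend to zero, so its limit set is connected. Having an isolated point, that set is a singleton. Therefore $\theta_t\to\theta^*$ and $d^{(t)}\to d^*$. Together with Proposition \ref{prop:limit}, this proves conclusion 1.

\emph{Minimality.} If $\rho<0$ at $d^*$, excitation supplies the hypothesis of Proposition \ref{prop:sep}. Taking $\beta=0$ there gives $\Prob(\theta_t\to\theta^*)=0$. So almost surely $H\succeq0$ at the limit, and $H\succ0$ by invertibility. All multipliers are positive, so the critical cone of the constrained problem is $\cT$. The second-order sufficient condition gives conclusion 2.

\emph{Rate.} Let
\[
\xi_t=\big(h(\theta_{t-1};s^{(t)})-\bar h(\theta_{t-1})\big)\mathbf 1_{\{\theta_{t-1}\in\cB_0\}},\qquad V_t=\sum_{\tau>t}(a/\tau)\xi_\tau .
\]
The $\xi_t$ are bounded martingale differences. Azuma's inequality and the Borel--Cantelli lemma give $V_t=O(t^{-\beta})$ almost surely, for every $\beta<1/2$. On $\{\theta_t\to\theta^*\}$, the sequence $u_t=\theta_t-\theta^*+V_t$ eventually satisfies
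\begin{equation}\label{eq:u}
u_t=u_{t-1}+\frac at\,\bar h(\theta^*+u_{t-1}-V_{t-1})+O(t^{-2}).
\end{equation}
Linearize $\bar h$ and apply \eqref{eq:chung}. This gives $\theta_t-\theta^*=O(t^{-\beta})$ for $\beta<\min\{1/2,\gamma\}$. By \eqref{eq:rec}, the same bound holds for $d^{(t)}-d^*$. Since $d^{(t)}$ eventually lies on $\cM$, where $d^*$ is critical, $F(d^{(t)})-F(d^*)=O(t^{-2\beta})$. This is conclusion 3.

Finally, the codes at $d^*$ are strict by Proposition \ref{prop:generic}. Their patterns are therefore locally constant, which gives conclusion 4. \qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

On $\{d^{(t)}\to d^*\}$ we have $\theta_t\to\theta^*$ almost surely. This follows from Lemma \ref{lem:code} and the weak convergence of the weighted signal measures in Appendix \ref{app:limit}. Put $\Delta_t=\theta_t-\theta^*$. The rate argument in Appendix \ref{app:main} applies. Since the codes are strict, $\bar h$ is smooth, so
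\begin{equation}\label{eq:taylor}
\bar h(\theta_t)=-J\Delta_t+O(\|\Delta_t\|^2),\qquad d^{(t)}-d^*=T'\Delta_t+O(\|\Delta_t\|^2+1/t).
\end{equation}

\emph{The case $\gamma<1/2$.} Choose $\beta>\gamma$ smaller than $1/2$, than $2\gamma$, and than the spectrum of $aJ$ on $\cY_2$. Then $\|\Delta_t\|^2=O(t^{-\beta})$, and \eqref{eq:u} becomes
\[
u_t=(I-(a/t)J)u_{t-1}+O(t^{-1-\beta}).
\]
The $\cY_2$ component is $O(t^{-\beta})$ by \eqref{eq:chung}. Divide the $\cY_1$ component by $\prod_{\tau\le t}(1-\gamma/\tau)=ct^{-\gamma}(1+O(1/t))$, where $c>0$. The increments of the quotient are $O(t^{\gamma-1-\beta})$, which is summable. Hence
\[
\Delta_t=t^{-\gamma}u_\infty+O(t^{-\beta})\quad\text{for some }u_\infty\in\cY_1 ,
\]
and $t^\gamma(d^{(t)}-d^*)\to T'u_\infty$. Under the stated condition on $\Gamma$, Proposition \ref{prop:sep} shows that $u_\infty\ne0$ almost surely. Since $T'$ is injective on $\cY_1$, part 1 follows.

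\emph{The case $\gamma\ge1/2$.} Now $\|\Delta_{t-1}\|\le t^{-1/3}$ eventually. When this inequality holds and $\theta_{t-1}\in\cB_0$, let
\[
\tilde\xi_t=h(\theta_{t-1};s^{(t)})-h(\theta^*;s^{(t)})-\bar h(\theta_{t-1}),
\]
and let $\tilde\xi_t=0$ otherwise. These martingale differences are $O(t^{-1/3})$. By Azuma's inequality, $\tilde V_t=\sum_{\tau>t}(a/\tau)\tilde\xi_\tau=O(t^{-2/3})$ almost surely. Define $Y_{0,i}=0$ and
\[
Y_{t,i}=(1-\gamma_i/t)Y_{t-1,i}-(a/t)\ip{\nabla f(d^*;s^{(t)})}{v_i}.
\]
By Lemma \ref{lem:local} and \eqref{eq:taylor}, the difference $z_t=\ell_{v_i}(\Delta_t+\tilde V_t)-Y_{t,i}$ satisfies $z_t=(1-\gamma_i/t)z_{t-1}+O(t^{-5/3})$. So $z_t=O(t^{-1/2})$ if $\gamma_i=1/2$, and $z_t=o(t^{-1/2})$ if $\gamma_i>1/2$. Since $T'\Delta_t=\sum_i\ell_{v_i}(\Delta_t)v_i$, we may replace $d^{(t)}-d^*$ by $\sum_iY_{t,i}v_i$ in parts 2 and 3.

Each $Y_{t,i}$ is a weighted sum of the bounded, centered, independent variables $-\ip{\nabla f(d^*;s^{(\tau)})}{v_i}$. The weights are $(a/\tau)(\tau/t)^{\gamma_i}(1+O(1/\tau))$. Thus
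\[
\E\,Y_{t,i}Y_{t,k}=a^2\Gamma_{ik}\sum_{\tau\le t}\tau^{-2}(\tau/t)^{\gamma_i+\gamma_k}\big(1+O(1/\tau)\big),
\]
which gives the stated covariances after rescaling. The largest rescaled weight tends to zero, so Lindeberg's theorem applies.

Any fixed initial segment of the sum is negligible after rescaling. The limit law is therefore unchanged by conditioning on an event determined by finitely many signals. Such events approximate $\{d^{(t)}\to d^*\}$ in probability, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:density}}\label{app:density}

By Lemma \ref{lem:code}, an admissible point $d^*$ is smooth, its codes are almost surely strict, and $\ip{v}{Hv}=\E\ddot f+\ip{v}{\sN v}$. Suppose $v\ne0$ and $\ip{v}{\Gamma v}=0$. For each pattern of positive probability, the polynomial $s\mapsto\dot f^\pi(d^*;s)$ vanishes on a set of positive Lebesgue measure, and hence identically. By Proposition \ref{prop:identity}, $\ddot f=0$ almost surely. So $\ip{v}{Hv}=\ip{v}{\sN v}>0$, and $d^*$ is excited.

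\emph{Part 1.} Proposition \ref{prop:sep} with $\beta=0$ gives an open ball around the statistic $\theta^*$ of each admissible strict saddle. Countably many of these balls cover all such statistics. As in Appendix \ref{app:rate}, outside a single null event, convergence of $d^{(t)}$ to such a saddle implies $\theta_t\to\theta^*$. Then $\theta_t$ eventually stays in one of the countably many balls, which has probability zero.

\emph{Part 2.} The regular points of $\cM$ form an open set that does not depend on the density $\varphi$. Write it as an increasing union of compact sets $\mathcal R_i$. Let $\mathcal K_i(\varphi)$ be the compact set of critical points of $F$ on $\cM$ that lie in $\mathcal R_i$ and have $\min_m\nu_m\ge1/i$. These points are admissible by \eqref{eq:scale}, and every admissible point lies in some $\mathcal K_i(\varphi)$. Let $\mathcal U_i$ be the set of densities for which $H$ is invertible on $\mathcal K_i(\varphi)$.

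By Lemma \ref{lem:code}, convergence of densities in $L^1$ implies uniform convergence of $\nu_m$, $\nabla F$ and $\nabla^2F$ on $\mathcal R_i$. So any neighborhood of $\mathcal K_i(\varphi)$ contains $\mathcal K_i(\tilde\varphi)$ for $\tilde\varphi$ near $\varphi$, and $\mathcal U_i$ is open.

To prove density, fix $\varphi$. At $d\in\mathcal K_i(\varphi)$, the functions $\psi=\ip{\nabla f(d;\cdot)}{v}$, $v\in\cT$, are bounded and centered. Replacing $\varphi$ by $(1+y\psi)\varphi$ changes the tangential gradient at $d$ by $y\Gamma v$. Excitation gives $\ker H\cap\ker\Gamma=\{0\}$, so the ranges of $H$ and $\Gamma$ together span $\cT$.

By compactness, we can therefore choose finitely many such functions $\psi_1,\dots,\psi_q$ with the following property. For $\varphi_y=(1+\sum_ky_k\psi_k)\varphi$, the tangential gradient is a $C^1$ function of $(d,y)$ whose zeros near $\mathcal K_i(\varphi)\times\{0\}$ are all transversal. For small $y$, $\varphi_y$ is a density. By Lemma \ref{lem:sard}, it belongs to $\mathcal U_i$ for almost every small $y$. Thus $\mathcal U_i$ is dense.

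By Baire's theorem, $\bigcap_i\mathcal U_i$ is a dense $G_\delta$. For its members every admissible point is smooth and excited, with $H$ invertible. Appendix \ref{app:main} now gives conclusions 1--3. \qed

\end{document}
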